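# Estimation of multiple mean vectors in an arbitrary norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate the means of $B$ distributions from independent samples, when both the loss and the similarity between tasks are measured in an arbitrary norm. Distances between tasks can then be impossible to estimate, or even to test. Nevertheless, each task can attain, up to a constant factor, the error bound of an oracle that pools its best set of neighbours. The additive price is that of choosing among $B$ known vectors, whatever the dimension and the number of tasks pooled. The method constructs a surrogate configuration of means that fits the data and expands no distance. For Gaussian data we obtain the minimax order of the relative risk in every norm of large Dvoretzky dimension, with the exact constant when the neighbours are close enough. We also obtain the minimax rate for estimating multiple distributions in total variation, where logarithmically many observations per task can suffice.

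## 1. Introduction

We observe $B\ge2$ independent samples (*bags*) from distributions $\mathbb P_1,\dots,\mathbb P_B$ (*tasks*) with means $\mu_1,\dots,\mu_B$. Blanchard, Fermanian and Marienwald (2024), BFM below, showed that in high dimension each mean can be estimated almost as well as if its neighbours among the other tasks were known.

Their methods use two properties of a Hilbert norm: squared distances have unbiased estimators, and closeness can be tested far below the estimation error. Their main application compares distributions by maximum mean discrepancy. If this is replaced by total variation or by a Wasserstein distance, these tools are lost. This raises three questions.

- (a) Can a task gain as much from unknown neighbours as from known ones, when distances cannot be estimated?
- (b) What replaces the effective dimension, and how small can the remainder be?
- (c) Which parts of the Hilbertian theory fail?

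The answer to (a) is yes, up to constants, in every norm. Our bounds have the form
$$
\|\hat\mu_1-\mu_1\|\lesssim\min_{S}\Big[\frac1{|S|}\sum_{k\in S}\|\mu_k-\mu_1\|+\text{stochastic error after pooling }S\Big]+\sigma\sqrt{\log B},\tag{1}
$$
where $\sigma$ bounds the standard error of a *single* linear functional estimated from one bag. For (b), the relevant quantity is the Dvoretzky dimension. For (c), we show that cancellations between biases, which $Q$-aggregation exploits, can be exploited exactly in the spaces of non-trivial type.

**Relation to previous work.** Standard selection among the pooled means gives (1) with the remainder $\sigma\sqrt{|S|\log B}$. Pooling then has to stop early, and the resulting error depends on the dimension. Our main contribution is to remove the factor $|S|$. We start from an idea of Bousquet, Kane and Moran (2019) for selection among known distributions. Section 7 gives a detailed comparison.

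Section 2 fixes the setting and Section 3 constructs the surrogate. Sections 4 and 5 contain oracle inequalities and minimax results, and Section 6 treats the estimation of distributions. Proofs are in the Supplemental.

## 2. Setting and notation

### 2.1. Loss and risk

Let $\|\cdot\|$ be any norm on $E=\mathbb R^d$, with dual unit ball $F$. The risk for task 1 is $R_1(\hat\mu)=\mathbb E\|\hat\mu-\mu_1\|^2$. Estimators may be randomised. The letters $c,C$ denote positive absolute constants.

For $x\in E^B$ and $v\in\mathbb R^B$, write $x[v]=\sum_kv_kx_k$. For $\omega$ in the simplex $\mathcal S_B$ and an integer $t\ge1$, let
$$
b_t(\omega)=\mathbb E\Big\|\frac1t\sum_{i=1}^t\mu_{K_i}-\mu_1\Big\|,\qquad K_1,\dots,K_t\ \text{i.i.d. with law }\omega .
$$
We abbreviate $b(\omega)=b_1(\omega)=\sum_k\omega_k\|\mu_k-\mu_1\|$. By convexity, $\|\mu[\omega]-\mu_1\|\le b_t(\omega)\le b(\omega)$.

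### 2.2. Distributional assumptions

**Assumption (GS, Gaussian setting).** The empirical means are $Y_k=\mu_k+\gamma_kZ_k$, where the $Z_k$ are independent copies of $Z\sim\mathcal N(0,\Gamma)$. The matrix $\Gamma\ne0$ and the scales $\gamma_k\in(0,1]$ are known. We write (**ECSS**) for the case where all $\gamma_k=1$.

**Assumption (BS, bounded setting).** Each bag has $N=3n$ points. All tasks are supported in a known compact convex subset $\mathcal C$ of the ball of radius $M$ centred at $0$. They are otherwise arbitrary.

### 2.3. High-dimensional asymptotics

Under (GS), set
$$
s=\mathbb E\|Z\|,\qquad \sigma^2=\max_{f\in F}\operatorname{Var}\langle f,Z\rangle,\qquad d^{\rm D}=\frac{s^2}{\sigma^2},\qquad |v|^2=\sum_k\gamma_k^2v_k^2 .
$$
The expected stochastic error of $Y[v]$ is $s|v|$. Since $s^2\le\mathbb E\|Z\|^2\le s^2+\sigma^2$, we call $R_1/s^2$ the *relative risk* under (ECSS).

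The *Dvoretzky dimension* $d^{\rm D}$ is at least $2/\pi$. In the Euclidean norm it is within 1 of BFM's effective dimension $\operatorname{tr}\Gamma/\|\Gamma\|_{\rm op}$. In $\ell_p^d$ with $\Gamma=I$, it has order $d^{\min(1,2/p)}$ for fixed $p<\infty$, and $\log d$ for $p=\infty$.

A large $d^{\rm D}$ does not make testing easy. In $\ell_\infty^d$ with $\Gamma=I$, compare $\mu_2-\mu_1=0$ with $\mu_2-\mu_1=\sqrt{\log d}\,e_J$, for a uniformly random coordinate $J$. Under (ECSS), the $\chi^2$-divergence between the two laws of $Y_2-Y_1$ is $(\sqrt d-1)/d\to0$. Yet the second hypothesis has $\|\mu_2-\mu_1\|^2\sim s^2/2$.

## 3. A non-expanding surrogate

We do not try to estimate distances. We look for a configuration $Q\in E^B$ that lies in a confidence set $\mathcal K$ and whose distances are no larger than the true ones. False neighbours may be close in $Q$. Membership in $\mathcal K$ will ensure that this does no harm.

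Let $\mathcal K\subset E^B$ be non-empty, compact and convex. Let $\mathcal V$ be a finite set of vectors $v\in\mathbb R^B$ with $\|v\|_1\le2$, for instance the contrasts $e_k-e_l$. Let $X^1,\dots,X^n$ be i.i.d. in $E^B$ with mean $\mu$.

Fix $a,L>0$, and put $\eta=\sqrt{2L/n}$ and $\psi(x)=1+x+x^2/2$. Starting from the weights $W_v^1=1$, repeat the following for $i=1,\dots,n$.

1. Take a saddle point $(Q^i,(f_v^i)_{v\in\mathcal V})$ of
$$\min_{x\in\mathcal K}\ \max_{f\in F^{\mathcal V}}\ \sum_{v}W_v^i\langle f_v,x[v]\rangle .$$
2. Set $g_v^i=\langle f_v^i,(Q^i-X^i)[v]\rangle/(2a)$ and $W_v^{i+1}=W_v^i\,\psi(\eta g_v^i)$.

The *surrogate* is $Q=n^{-1}\sum_iQ^i$, which belongs to $\mathcal K$. Saddle points and minimisers are selected measurably throughout.

**Proposition 1.** *Assume that $\mu\in\mathcal K$, and that $\mathbb E\langle f,x_k-X_k^1\rangle^2\le a^2$ for all $x\in\mathcal K$, $f\in F$ and $k$. With probability at least $1-|\mathcal V|e^{-L}$,*
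$$
\|Q[v]\|\le\|\mu[v]\|+6a\sqrt{L/n}\qquad\text{for all }v\in\mathcal V .
$$

Suppose that $\mathcal V$ contains the at most $B^t$ contrasts $e_1-t^{-1}\sum_{i\le t}e_{k_i}$. Averaging over indices drawn from $\omega$ bounds $\|Q_1-Q[\omega]\|$ by $b_t(\omega)+6a\sqrt{L/n}$. The triangle inequality through $Q[\omega]$ and $\mu[\omega]$ then gives, on the same event and for every $\omega\in\mathcal S_B$,
$$
\|Q_1-\mu_1\|\le2b_t(\omega)+\|Q[\omega]-\mu[\omega]\|+6a\sqrt{L/n}.\tag{2}
$$

This is how the factor $|S|$ disappears. The confidence set must control all pooled means. There are up to $B^{|S|}$ of a given size, but each has variance divided by $|S|$, so the two effects cancel. For $t=1$, only $B$ contrasts are judged at the noise level of a single bag.

## 4. Oracle inequalities

### 4.1. Gaussian setting

Fix $\delta\in(0,1]$. Suppose first that we also have independent auxiliary means $\widetilde Y_k\sim\mathcal N(\mu_k,\gamma_k^2\Gamma/\delta)$, as from bags $\delta$ times as large. Put $\varepsilon=\sigma\sqrt L$ and
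$$
\mathcal K=\big\{x\in E^B:\ \|x[v]-Y[v]\|\le s|v|+3\varepsilon\|v\|_1\ \text{ for all }v\in\mathbb R^B\big\}.\tag{3}
$$
Let $a^2=n\sigma^2/\delta+4(s+3\varepsilon)^2$, with $n$ so large that $6a/\sqrt n\le7\sigma/\sqrt\delta$.

Draw independent $\xi_k^i\sim\mathcal N(0,n\gamma_k^2\Gamma/\delta)$ and set $X_k^i=\widetilde Y_k+\xi_k^i-n^{-1}\sum_j\xi_k^j$. These vectors are independent, with laws $\mathcal N(\mu_k,n\gamma_k^2\Gamma/\delta)$. Let $Q$ be the resulting surrogate for the contrasts used in (2).

**Theorem 2.** *Assume (GS). With probability at least $1-7B^te^{-L}$,*
$$
\|Q_1-\mu_1\|\le2\min_{\omega\in\mathcal S_B}\big[s|\omega|+b_t(\omega)\big]+13\,\delta^{-1/2}\sigma\sqrt L .
$$

### 4.2. A convex combination with sharp stochastic term

The factor 2 in Theorem 2 allows an isolated task to do worse than its empirical mean. To avoid this, take $t=1$ and use the surrogate only to choose weights:
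$$
\hat b(\omega)=\sum_k\omega_k\|Q_k-Q_1\|,\qquad \hat\omega\in\arg\min_{\omega\in\mathcal S_B}\big[\delta s|\omega|+\hat b(\omega)\big].\tag{4}
$$
As in BFM, the estimator $Y[\hat\omega]$ is a convex combination of empirical means.

**Theorem 3.** *Assume (GS). With probability at least $1-9Be^{-L}$,*
$$
\|Y[\hat\omega]-\mu_1\|\le\min_{\omega\in\mathcal S_B}\Big[(1+2\delta)s|\omega|+\frac5\delta\,b(\omega)\Big]+51\,\delta^{-3/2}\sigma\sqrt L .
$$

The next statement accounts for the cost of the auxiliary data.

**Corollary 4.** *Assume (GS), with only $Y$ observed. For each $t\ge1$ and $\delta\in(0,1]$, there are estimators satisfying, respectively,*
$$
R_1^{1/2}\le\min_\omega\big[2\sqrt2\,s|\omega|+2b_t(\omega)\big]+C\sigma\sqrt{\log(2B^td^{\rm D})},\tag{5}
$$
$$
R_1^{1/2}\le\min_\omega\Big[(1+4\delta)s|\omega|+\frac5\delta\,b(\omega)\Big]+C\delta^{-3/2}\sigma\sqrt{\log(2Bd^{\rm D})}.\tag{6}
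$$

### 4.3. Bounded setting

Split each bag into three equal parts. For a non-empty set $S$ of tasks, let $u_S$ be the uniform weight vector on $S$. Let $m_S$ and $m_S'$ be the pooled means of the first and second parts, and let $\rho_S=\mathbb E\|m_S-\mu[u_S]\|$. Define
$$
\mathcal K=\big\{x\in\mathcal C^B:\ \|x[u_S]-m_S\|\le\|m_S-m_S'\|+4M\sqrt{L/n}\ \text{ for all }S\big\}.
$$
This set contains the vector of first-part means. Compute $Q$ from the third parts, with $a=2M$ and all contrasts $e_k-e_l$. The procedure involves no unknown quantity.

**Theorem 5.** *Assume (BS). With probability at least $1-7B^2e^{-L}$, simultaneously for all $k$,*
$$
\|Q_k-\mu_k\|\le\min_{S\neq\emptyset}\Big[\frac2{|S|}\sum_{l\in S}\|\mu_l-\mu_k\|+3\rho_S\Big]+20M\sqrt{L/n}.
$$

## 5. Minimax results

This section assumes (GS) and (ECSS).

### 5.1. The neighbour oracle

Let $R^*(\tau,V)$ be the minimax relative risk over the configurations in which at least $V$ tasks, including task 1, satisfy $\|\mu_k-\mu_1\|^2\le\tau s^2$. Their identities are unknown. BFM's Euclidean oracle risk is $\mathcal B(\tau,1/V)$, where
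$$
\mathcal B(\tau,\nu)=\frac{\nu+\tau(1-\nu)}{1+\tau(1-\nu)} .
$$

**Theorem 6.** *Let $B\ge2V$ and $\ell=\log(2Bd^{\rm D})/d^{\rm D}$.*

*(i) For every norm, every $\Gamma$ and every $\tau\ge0$,*
$$
c\big(\mathcal B(\tau,1/V)+1/d^{\rm D}\big)\le R^*(\tau,V)\le C\big(\mathcal B(\tau,1/V)+\ell\big).
$$
*The upper bound is attained by an estimator that does not depend on $\tau$ or $V$.*

*(ii) Along any sequence of problems with $V\ell\to0$ and $V\tau\to0$, we have $R^*(\tau,V)\sim1/V$. This is attained by an estimator whose relative risk is at most $1+o(1)$ uniformly over all configurations.*

*(iii) In $\ell_p^d$ with $2\le p\le\infty$ and $\Gamma=I$, we have $R^*(\tau,V)\ge c\log\min(d,B/V)/d^{\rm D}$.*

Thus $\mathcal B$ gives the minimax order in every norm as soon as $\mathcal B\ge\ell$. The relative risk cannot tend to zero unless $d^{\rm D}\to\infty$. By (iii), a logarithm in the remainder cannot be avoided in general.

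### 5.2. The convex oracle

When distances are at most $s$, $Q$-aggregation competes with the best convex combination, even one in which the biases cancel. This guarantee depends on the geometry. Recall that a Banach space has *type* $p$ if, for some $T<\infty$ and independent random signs $\epsilon_i$,
$$\mathbb E\Big\|\sum_i\epsilon_ix_i\Big\|\le T\Big(\sum_i\|x_i\|^p\Big)^{1/p}\quad\text{for all finite families }(x_i).$$

**Theorem 7.** *For a Banach space $\mathcal E$, the following are equivalent.*

*(i) $\mathcal E$ has type $p$ for some $p>1$.*

*(ii) For every sequence of problems posed in finite-dimensional subspaces of $\mathcal E$ with $\log B=o(d^{\rm D})$, there are estimators such that*
$$R_1(\hat\mu)\le25\min_{\omega\in\mathcal S_B}R_1(Y[\omega])+o(s^2),$$
*uniformly over the configurations with $\max_k\|\mu_k-\mu_1\|\le s$.*

*If (i) fails, then (ii) fails with any constant in place of 25.*

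## 6. Application: estimation of multiple distributions

A distribution is the mean of a random Dirac mass, so Theorem 5 applies. As before, each bag has $N=3n$ points.

**Corollary 8 (total variation).** *Let the tasks be distributions on $d\ge2$ symbols. Suppose that at least $V$ of them, including $\mathbb P_1$, are within $\ell_1$-distance $r$ of $\mathbb P_1$. If $B\ge\max(2V^2,N)$, the minimax value of $\mathbb E\|\hat{\mathbb P}_1-\mathbb P_1\|_1$ is, up to absolute constants,*
$$
\min\Big\{1,\ \sqrt{\frac dN},\ r+\sqrt{\frac d{NV}}+\sqrt{\frac{\log B}N}\Big\}.
$$

A task with $V\gg d/N$ neighbours at vanishing distance can therefore be learned from $N\gg\log B$ observations per bag, whatever the other tasks are. In comparison, testing whether one bag comes from the uniform distribution requires $N\gtrsim\sqrt d$ (Paninski, 2008).

**Corollary 9 (Wasserstein distance).** *For arbitrary tasks on $[0,1]^q$ with $q\ge3$, there are estimators such that, for every $k$,*
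$$
\mathbb E\,W_1(\hat{\mathbb P}_k,\mathbb P_k)\le\min_S\Big[\frac2{|S|}\sum_{l\in S}W_1(\mathbb P_l,\mathbb P_k)+\frac{C_q}{(N|S|)^{1/q}}\Big]+C_q\sqrt{\frac{\log(BN)}N}.
$$

Up to a logarithm, the cost of not knowing the neighbours has the parametric rate in every dimension $q$.

## 7. Relation and comparison to previous work

### 7.1. Multitask point of view

Marienwald et al. (2021), BFM and Fermanian et al. (2026) work in Hilbert norms. Duan and Wang (2023), Chakraborty and Maity (2026) and Jing et al. (2026) study unknown task similarity under Euclidean or quadratic losses.

In the Euclidean case, the remainder $\ell$ of Theorem 6 is essentially the square of BFM's. Their results remain stronger there in other respects. They have leading constant one for every fixed $\tau$, allow unknown covariances, and come with practical algorithms.

### 7.2. Hypothesis selection point of view

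Selection among $J$ fixed candidates costs $\sigma\sqrt{\log J}$ (Yatracos, 1985; Goldenshluger, 2009). Applied to pooled means of $V$ tasks, this gives the terms $s/\sqrt V+\sigma\sqrt{V\log B}$. The bound on the relative risk then stops at $\sqrt{\log B/d^{\rm D}}$. In total variation it is useful only for $N\gg\sqrt d$.

Bousquet, Kane and Moran (2019) obtained the optimal factor 2 by finding a distribution no farther from each candidate than the truth. Bousquet et al. (2021) made the sample complexity nearly optimal. Kale et al. (2026) use multiplicative weights with a best response and one sample per round; see also Aamand et al. (2026).

Proposition 1 follows that scheme, with Catoni's (2012) multiplier so that second moments suffice. The new step is to apply it to differences between *unknown* means, inside a confidence set that encodes every pooling. Step 1 is then a constrained sum-of-norms clustering problem (Hocking et al., 2011).

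The criterion (4) has the form used by Anava and Levy (2016) for known distances. The proofs of Theorems 3 and 7 use Maurey's sampling argument (Pisier, 1981).

### 7.3. Robust estimation point of view

For a single mean in a general norm, the separation between a global term $s$ and a weak term $\sigma$ appears in Lugosi and Mendelson (2019).

Our problem also resembles semi-verified learning (Charikar et al., 2017), with non-neighbours playing the role of outliers. Resilience (Steinhardt et al., 2018) gives list decoding in any norm. That argument compares sets overlapping in about $V^2/B$ tasks, so its stochastic term is that of $V^2/B$ pooled tasks. It gives no gain for $V\le\sqrt B$, the regime of Corollary 8.

## 8. Conclusion

Borrowing strength from unknown neighbours requires neither a Hilbert structure nor the ability to test closeness. A non-expanding surrogate is enough, and one can be constructed in every norm.

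Our results are statistical. The confidence sets have at least exponentially many constraints, and we claim no efficient implementation. We also leave open whether the factor $1/\delta$ on the bias in Theorem 3 is necessary, and whether its sharp stochastic term extends to non-Gaussian data.

# Supplemental material

## A. Classical inequalities

We use the following standard facts (Ledoux and Talagrand, 1991; Tsybakov, 2009).

- **Concentration.** For fixed $x\in E$ and $\rho\ge0$, each one-sided deviation of $\|x+\rho Z\|$ from its mean exceeds $\rho\sigma\sqrt{2y}$ with probability at most $e^{-y}$. In particular, $\mathbb E\|Z\|^4\le Cs^4$.
- **Slepian.** Let $A,A'$ be centred separable Gaussian processes with equal variances and $\mathbb EA_iA_j\ge\mathbb EA_i'A_j'$. For any thresholds $\lambda_i$, we have $\mathbb P(\exists i:A_i>\lambda_i)\le\mathbb P(\exists i:A_i'>\lambda_i)$.
- **Anderson.** $\mathbb P(\|x+Z\|>y)\ge\mathbb P(\|Z\|>y)$ for all $x$ and $y$.
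- **Fano–Le Cam.** Suppose $J\ge2$ laws all have Kullback–Leibler divergence at most $c\log J$ from a common law. Then every test between them errs with probability at least $c$ under one of them.

## B. Proof for Section 3

**Proof of Proposition 1.** Saddle points exist by von Neumann's theorem. All weights are positive, since $\psi\ge1/2$. Let $\mathbb E_i$ denote expectation given $X^1,\dots,X^{i-1}$, and set
$$\bar g_v^i=\mathbb E_ig_v^i=\frac{\langle f_v^i,(Q^i-\mu)[v]\rangle}{2a} .$$
We have
$$
\sum_vW_v^i\bar g_v^i\le0,\qquad 2a\,\bar g_v^i\ge\|Q^i[v]\|-\|\mu[v]\|,\qquad\mathbb E_i(g_v^i)^2\le1.\tag{7}
$$
The first inequality holds because $Q^i$ is a best response to $f^i$ and $\mu\in\mathcal K$. The second holds because $f^i$ is a best response to $Q^i$, so that $\langle f_v^i,Q^i[v]\rangle=\|Q^i[v]\|$. The third follows from Minkowski's inequality and $\|v\|_1\le2$.

By (7), $\mathbb E_i\sum_vW_v^{i+1}\le(1+\eta^2/2)\sum_vW_v^i$. Since $n\eta^2/2=L$,
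$$\sum_v\mathbb EW_v^{n+1}\le|\mathcal V|e^L .$$

Next, $\psi(x)\psi(-x)=1+x^4/4\ge1$. Hence
$$\mathbb E_i\big[1/\psi(\eta g_v^i)\big]\le\mathbb E_i\psi(-\eta g_v^i)\le\exp(-\eta\bar g_v^i+\eta^2/2).$$
With $G_v=\sum_i\bar g_v^i$, iteration gives $\mathbb E[e^{\eta G_v}/W_v^{n+1}]\le e^L$.

The Cauchy–Schwarz inequality combines the two bounds into
$$\sum_v\mathbb Ee^{\eta G_v/2}\le|\mathcal V|e^L .$$
By Markov's inequality, with probability at least $1-|\mathcal V|e^{-L}$ all $v$ satisfy $\eta G_v/2\le2L$, that is, $G_v/n\le2\sqrt{2L/n}$. Convexity of the norm and (7) then give
$$\|Q[v]\|-\|\mu[v]\|\le2aG_v/n\le6a\sqrt{L/n}.\qquad\square$$

## C. Proofs for Section 4

### C.1. The confidence set

**Lemma 10.** *The set (3) contains $\mu$ with probability at least $1-6Be^{-L}$.*

*Proof.* Let $(\cdot\,|\,\cdot)$ be the inner product associated with $|\cdot|$, and write $|f|_\Gamma^2=f^\top\Gamma f$. Take $Z$ and standard normal variables $g_0,\dots,g_B$, all independent of each other and of the data. For $\|v\|_1=1$ and $f\in F$, set
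$$
A_{v,f}=\langle f,(Y-\mu)[v]\rangle+|v||f|_\Gamma\, g_0,\qquad A'_{v,f}=|v|\langle f,Z\rangle+|f|_\Gamma\sum_k\gamma_kv_kg_k .
$$
The covariance of $A$ minus that of $A'$ equals
$$\big(|v||v'|-(v|v')\big)\big(|f|_\Gamma|f'|_\Gamma-f^\top\Gamma f'\big),$$
which is non-negative and vanishes on the diagonal.

Outside an event of probability at most $(2B+1)e^{-L}$, we have $\|Z\|\le s+\sqrt2\,\varepsilon$ and $\max_{k\ge1}|g_k|\le\sqrt{2L}$. Then $A'_{v,f}\le s|v|+3\varepsilon$ for all $v$ and $f$. By Slepian's inequality, the same bound fails for $A$ with probability at most $(2B+1)e^{-L}$. It does fail whenever $\mu\notin\mathcal K$ and $g_0\ge0$. Thus $\mathbb P(\mu\notin\mathcal K)\le2(2B+1)e^{-L}$. $\square$

### C.2. Proof of Theorem 2

Condition on a value of $Y$ for which $\mu\in\mathcal K$. Every $x\in\mathcal K$ then satisfies
$$\|x[\omega]-\mu[\omega]\|\le2s|\omega|+6\varepsilon\qquad\text{for all }\omega\in\mathcal S_B .$$
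Taking $\omega=e_k$ shows that the chosen $a$ meets the hypothesis of Proposition 1. Since $6a\sqrt{L/n}\le7\varepsilon/\sqrt\delta$, inequality (2) and Lemma 10 give the result. $\square$

### C.3. Proof of Theorem 3

We may assume $Be^{-L}\le1$. Fix the deterministic $\omega$ that minimises the claimed bound, and define
$$
\beta=b(\omega)+\frac{7\varepsilon}{\sqrt\delta},\qquad\lambda=|\omega|+\frac\beta{\delta s},\qquad m=\lceil(\delta\lambda)^{-2}\rceil .
$$
By Lemma 10 and Proposition 1, $\hat b(\omega)\le\beta$ with probability at least $1-7Be^{-L}$. We work on this event.

**First step: the selected weights.** Comparing $\hat\omega$ with $\omega$ in (4) gives $\delta s|\hat\omega|+\hat b(\hat\omega)\le\delta s\lambda$.

The first-order condition in the direction $\omega-\hat\omega$ gives $(\hat\omega\,|\,\omega-\hat\omega)\ge-|\hat\omega|\beta/(\delta s)$. Consequently,
$$
|\omega-\hat\omega|^2=|\omega|^2-|\hat\omega|^2-2(\hat\omega\,|\,\omega-\hat\omega)\le|\omega|^2+\Big(\frac\beta{\delta s}\Big)^2\le\lambda^2 .
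$$
In summary,
$$
|\hat\omega|\le\lambda,\qquad|\hat\omega-\omega|\le\lambda,\qquad\hat b(\hat\omega)\le\delta s\lambda.\tag{8}
$$

**Second step: a bound for discretised weights.** Let $\phi(x,\rho)=\mathbb E\|x+\rho Z\|$. As a function of $\rho$, it is even, convex and $s$-Lipschitz. Therefore
$$\phi(x,\rho')\le\phi(x,\rho)+s(\rho'-\rho)_+\qquad\text{for }\rho,\rho'\ge0.\tag{9}$$

Let $\mathcal G$ be the set of averages of $m$ basis vectors of $\mathbb R^B$, so that $|\mathcal G|\le B^m$. For $w\in\mathcal G$, write $v=w-\omega$. By concentration, outside an event of probability at most $2B^me^{-mL}\le2Be^{-L}$, all $w\in\mathcal G$ satisfy
$$
\|Y[w]-\mu[\omega]\|\le\phi(\mu[v],|w|)+|w|\varepsilon\sqrt{2m},\qquad\phi(\mu[v],|v|)\le\|Y[v]\|+|v|\varepsilon\sqrt{2m}.
$$
Since $Q\in\mathcal K$ and the entries of $v$ sum to zero,
$$
\|Y[v]\|\le\|Q[v]\|+s|v|+6\varepsilon\le\hat b(w)+\beta+s|v|+6\varepsilon .
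$$
Chaining these three bounds through (9) yields
$$
\|Y[w]-\mu[\omega]\|\le s\max(|w|,|v|)+\hat b(w)+\beta+6\varepsilon+(|w|+|v|)\varepsilon\sqrt{2m}.\tag{10}
$$
The two noise levels enter through their maximum rather than their sum. This is the source of the sharp constant.

**Third step: averaging.** Keep the data fixed. Let $w\in\mathcal G$ be the empirical measure of $m$ independent draws from $\hat\omega$, and let $\mathbb E_w$ denote the average over these draws. Then $\mathbb E_ww=\hat\omega$ and $\mathbb E_w|w-\hat\omega|\le m^{-1/2}\le\delta\lambda$. By (8),
$$
\mathbb E_w\max(|w|,|v|)\le(1+\delta)\lambda,\qquad\mathbb E_w\hat b(w)\le\delta s\lambda .
$$
Also $|w|+|v|\le3$, so
$$
\sqrt{2m}\;\mathbb E_w(|w|+|v|)\le\sqrt2\Big(1+\frac1{\delta\lambda}\Big)\min(3,4\lambda)\le\frac{10}\delta .
$$
Average (10), apply Jensen's inequality, and add $\|\mu[\omega]-\mu_1\|\le\beta$. This gives
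$$
\|Y[\hat\omega]-\mu_1\|\le(1+2\delta)s\lambda+2\beta+\frac{16\varepsilon}\delta\le(1+2\delta)s|\omega|+\frac{5\beta+16\varepsilon}\delta .
$$
Substituting the value of $\beta$ finishes the proof. $\square$

### C.4. Proof of Corollary 4

Draw fresh copies $Z_k'$ of $Z$. The vectors $Y_k+\sqrt\delta\,\gamma_kZ_k'$ and $Y_k-\gamma_kZ_k'/\sqrt\delta$ are independent. They form the main and auxiliary data of Section 4.1, with $\Gamma$ replaced by $(1+\delta)\Gamma$. This multiplies $s$ and $\sigma$ by $\sqrt{1+\delta}$ and leaves $d^{\rm D}$ unchanged.

Take $L=\log(9B^t)+2\log(2d^{\rm D})$. For (5), apply Theorem 2 with $\delta=1$. For (6), apply Theorem 3 with $t=1$, and use $(1+2\delta)\sqrt{1+\delta}\le1+4\delta$.

It remains to treat the exceptional event, which has probability at most $(2d^{\rm D})^{-2}$. In the notation of Section 4.1, both estimators always lie within $3s+6\varepsilon$ of $Y_1$. For $Q_1$, this follows from $Q\in\mathcal K$. For $Y[\hat\omega]$, apply (3) with $x=Q$ and $v=\hat\omega-e_1$, and note that $\hat b(\hat\omega)\le s$ by comparison with $e_1$ in (4). By Cauchy–Schwarz, the exceptional event contributes at most $C(s+\varepsilon)^2/d^{\rm D}\le C'\varepsilon^2$ to the risk. $\square$

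### C.5. Proof of Theorem 5

We may assume $Be^{-L}\le1$. Put $\varepsilon=M\sqrt{L/n}$. Jensen's inequality and the triangle inequality give
$$\rho_S\le\mathbb E\|m_S-m_S'\|\le2\rho_S .$$

Changing one observation changes $\|m_S-\mu[u_S]\|$ and $\|m_S-m_S'\|$ by at most $2M/(n|S|)$. By McDiarmid's inequality, each one-sided deviation of size $2\varepsilon$ has probability at most $e^{-|S|L}$. We exclude the upper deviation of the first quantity and both deviations of the second, for all $S$. The total probability excluded is at most $3((1+e^{-L})^B-1)\le6Be^{-L}$.

On the remaining event,
$$
\|m_S-\mu[u_S]\|\le\rho_S+2\varepsilon\le\|m_S-m_S'\|+4\varepsilon\le2\rho_S+6\varepsilon\qquad\text{for all }S.
$$
Hence $\mu\in\mathcal K$ and $\|Q[u_S]-\mu[u_S]\|\le3\rho_S+8\varepsilon$.

Apply Proposition 1 conditionally on the first two parts, with $|\mathcal V|\le B^2$. Inequality (2), with $t=1$, $\omega=u_S$ and any task $k$ in place of task 1, gives the claim. $\square$

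## D. Proofs for Section 5

### D.1. Proof of Theorem 6

**Upper bounds.** Let $S$ consist of $V$ neighbours, including task 1, and put $\nu=1/V$. Take BFM's oracle weights $\omega=(1-\lambda)e_1+\lambda u_S$, with $\lambda=1/(1+\tau(1-\nu))$. Substitution gives
$$|\omega|^2+\tau(1-\omega_1)^2=\mathcal B(\tau,\nu).$$
Since $b(\omega)\le(1-\omega_1)\sqrt\tau s$, inequality (5) with $t=1$ proves the upper bound in (i).

For (ii), let $\delta\to0$ so slowly that $V\ell/\delta^3\to0$ and $V\tau/\delta^2\to0$. Apply (6) with $\omega=u_S$ for the first claim, and with $\omega=e_1$ for the second.

**Lower bound by $\mathcal B$.** We use the Gaussian prior of BFM's Euclidean proof. Let $A>0$ and $K\ge1$. Draw $\mu_1\sim\mathcal N(0,A\Gamma)$ and an independent copy $Z_0$ of $Z$. Set
$$\mu_2=\dots=\mu_V=\mu_1+\sqrt\tau\,Z_0/K,$$
and set the other means to zero. The configuration belongs to the class whenever $\|Z_0\|\le Ks$.

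The posterior law of $\mu_1$ is Gaussian with covariance $\beta_A\Gamma$, where
$$
\beta_A^{-1}=\frac1A+1+\frac{V-1}{1+(V-1)\tau/K^2}.
$$
As $A\to\infty$, we have $\beta_A\to\mathcal B(\tau/K^2,\nu)\ge\mathcal B(\tau,\nu)/K^2$.

By Anderson's inequality, any estimator errs by more than $ys\sqrt{\beta_A}$ with probability at least $\mathbb P(\|Z\|>ys)$. Therefore, for $0<y<1$,
$$
R^*(\tau,V)\ge\frac{y^2}{K^2}\,\mathcal B(\tau,\nu)\,\big[\mathbb P(\|Z\|>ys)-\mathbb P(\|Z\|>Ks)\big].
$$

For (i), take $y=1/2$ and $K=22$. Since $\mathbb E\|Z\|^2\le(1+\pi/2)s^2$, the Paley–Zygmund and Markov inequalities bound the bracket below by $1/11-1/22$.

For (ii), $d^{\rm D}\to\infty$, so $\|Z\|/s\to1$ in probability. Letting $y\uparrow1$ and $K\downarrow1$ slowly gives $R^*\ge(1-o(1))\mathcal B(\tau,\nu)\ge(1-o(1))/V$.

**Lower bounds on the remainder.** Let $f\in F$ attain $\sigma^2$, and put $h=\Gamma f/\sigma$. Then $\|h\|\ge\langle f,h\rangle=\sigma$. Place $V-1$ tasks at $h$ and $V-1$ at $-h$, and let $\mu_1=\pm h$ with a uniform sign. Only $Y_1$ depends on the sign, and the best test errs with probability $\Phi(-1)$, where $\Phi$ is the standard normal distribution function. Thus $R^*\ge\Phi(-1)/d^{\rm D}$, which completes (i).

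For (iii), we have $\sigma=1$ and may assume $d\ge2$. Let $J=\min(d,\lfloor B/V\rfloor)$. Place $V-1$ tasks at each of the points $\sqrt{c\log J}\,e_j$, $j\le J$, and let $\mu_1$ be one of these points. The Fano–Le Cam bound gives a worst-case risk of at least $c'\log J$. $\square$

### D.2. Proof of Theorem 7

Assume (i). Symmetrisation and the type inequality give
$$b_t(\omega)\le\|\mu[\omega]-\mu_1\|+2Tt^{1/p-1}s .$$
By convexity and the symmetry of $Z$,
$$R_1(Y[\omega])^{1/2}\ge\max\big(s|\omega|,\ \|\mu[\omega]-\mu_1\|\big).$$
Choose $t\to\infty$ with $t\log B=o(d^{\rm D})$. Then (5) yields
$$R_1^{1/2}\le(2+2\sqrt2)\min_\omega R_1(Y[\omega])^{1/2}+o(s).$$
This implies (ii), because $2+2\sqrt2<5$.

Now suppose that (i) fails. By Pisier's (1973) theorem, for every $m$ there are $x_1,\dots,x_m\in\mathcal E$ with
$$\tfrac12\sum_i|a_i|\le\Big\|\sum_ia_ix_i\Big\|\le\sum_i|a_i|\qquad\text{for all }a\in\mathbb R^m .$$
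Work in their span, with $Z=\sum_ig_ix_i$ for independent standard normal $g_i$. Then $m/3\le s\le m$ and $\sigma\le\sqrt m$, so $d^{\rm D}\ge m/9$.

Take $B=2m+1$. Give the other tasks the fixed means $\pm mx_i/6$, and let $\mu_1=\sum_i\epsilon_ix_i/6$ with uniform random signs. All distances to $\mu_1$ are at most $m/3\le s$. The average of the $m$ tasks with matching signs is unbiased for $\mu_1$, and its risk is $\mathbb E\|Z\|^2/m=o(s^2)$.

However, the only information on $\epsilon_i$ is one observation from $\mathcal N(\epsilon_i/6,1)$. Every estimator therefore has average error
$$\mathbb E\|\hat\mu-\mu_1\|\ge m\,\Phi(-1/6)/12\ge cs .$$
So (ii) fails with any constant. $\square$

## E. Proofs for Section 6

Both upper bounds use Theorem 5, with $\mathcal C$ the probability simplex and $L=\log(7B^2N)$. The exceptional event has probability at most $1/N$, and the loss is bounded.

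The pooled frequency of a set of mass $p$ under $\mu[u_S]$ has variance at most $p/(n|S|)$. By Cauchy–Schwarz, the expected $\ell_1$ error of $m_S$ on a partition into $J$ cells is at most
$$\sqrt{J/(n|S|)}.\tag{11}$$

**Proof of Corollary 8.** Theorem 5 with $M=1$, together with (11) and $B\ge N$, gives the third term of the minimum. The empirical distribution of the first bag attains the other two.

For the lower bound, we may discard a symbol and assume that $d$ is even. The Varshamov–Gilbert lemma provides a set $\Omega$ of at least $\max(2,e^{cd})$ sign vectors, with zero sum and pairwise Hamming distance at least $d/8$. For $h\le1$, the distributions $P_\zeta=(1+h\zeta)/d$, $\zeta\in\Omega$, are $h/4$-separated in $\ell_1$. Each is at distance $h$, and at Kullback–Leibler divergence at most $h^2$, from the uniform distribution.

Apply the Fano–Le Cam bound to the following three families, in which all unspecified tasks are uniform.

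1. Only task 1 equals $P_\zeta$, with $h\le r$. This gives $c\min(1,r,\sqrt{d/N})$.
2. Tasks $1,\dots,V$ all equal $P_\zeta$. This gives $c\min(1,\sqrt{d/(NV)})$.
3. Let $J=\min(|\Omega|,\lfloor B/V\rfloor)$. Place $V-1$ tasks at each of $J$ fixed distributions $P_\zeta$, and let task 1 equal one of them. This gives $c\min(1,\sqrt{\log J/N})$.

Since $B\ge2V^2$, we have $\log J\ge c\min(d,\log B)$. The largest of the three bounds therefore has the claimed order. $\square$

**Proof of Corollary 9.** Round the observations to a grid of mesh $1/N$. This moves each task by at most $\sqrt q/N$ in $W_1$. On signed measures on the grid, use the norm
$$\|x\|=\sup\Big\{\int f\,dx:\ f\text{ is 1-Lipschitz and }|f|\le\sqrt q\Big\}.$$
It agrees with $W_1$ on differences of probability measures, and (BS) holds with $M=\sqrt q$.

Following Dudley (1969), approximate $f$ successively on dyadic partitions and apply (11) at each level. For every $J\ge0$,
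$$
\rho_S\le C_q\Big(2^{-J}+\sum_{j=1}^J2^{-j}\sqrt{\frac{2^{jq}}{n|S|}}\Big).
$$
Since $q\ge3$, the choice $2^J\asymp(n|S|)^{1/q}$ gives $\rho_S\le C_q(N|S|)^{-1/q}$. Theorem 5 concludes the proof. $\square$
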